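# Stopping PDHG Without a Regularity Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT error, the projected duality gap and the smoothed duality gap bound the optimality gap only through a regularity constant, which is usually unknown. We ask whether a run of the primal-dual hybrid gradient method (PDHG) contains enough information to be stopped correctly with no constant at all. For semialgebraic convex objectives under affine constraints, this is possible on every instance if and only if the objective is polyhedral. In the polyhedral case, the limit is a convex combination of finitely many iterates, and these iterates prove the exact optimal value. We determine the worst-case number of iterates needed once the active face is identified. The main tool is a finite identification theorem that requires neither strict complementarity nor uniqueness. Every other semialgebraic objective has, after a linear tilt and for every constraint matrix, a linearly convergent run that no safe rule ever stops.

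**Keywords:** Convex optimization · Stopping criteria · Primal-dual hybrid gradient · Finite identification · Polyhedral functions

**Mathematics Subject Classification:** 65K05 · 90C05 · 90C25

## 1 Introduction

When an algorithm has almost stopped moving, how can we tell that it has arrived? It may be close to a solution, or it may be on a long and very gentle slope. A regularity constant excludes the second case, but only for a user who knows the constant. This paper asks when the iterates themselves exclude it.

We consider the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad Ax=b, \tag{$\mathcal P$}$$

where $f$ is proper, lower semi-continuous and convex, together with its saddle point form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\langle Ax-b,y\rangle . \tag{$\mathcal{SPP}$}$$

A saddle point is always assumed to exist. Linear programming and basis pursuit have polyhedral objectives, whereas least-squares problems do not.

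Walwil and Fercoq [18] compare the uncomputable optimality gap with three computable measures: the *KKT error*, the *projected duality gap* and the *smoothed duality gap*. Their bounds on the optimality gap contain either a metric sub-regularity constant $\gamma$ or the quadratic error bound constant $\eta$ of [7]. They compute these constants for least squares. With sign constraints the computation becomes impractical, and they set $\gamma=\eta=10^{-8}$. Each of the three measures is evaluated at a single iterate. We ask whether the earlier iterates can replace the missing constant.

Several lines of earlier work are relevant. Past subgradients give Kelley's lower bound [9], and past points give the Dantzig–Wolfe upper bound [4]. The accuracy certificates of Nemirovski, Onn and Rothblum [13] aggregate past residuals over a known bounded set. Without such a set the bounds can be infinite, and our question is whether PDHG makes them finite by itself.

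For polyhedral problems, the answer comes from the oscillations of the method. Under a non-degeneracy condition, Liang, Fadili and Peyré [10] prove finite identification and describe the resulting linear iteration. Its spirals have been used for extrapolation [15] and for crossover [11]. Recovering the limit of a linear iteration by an *affine* combination is classical [2], but a convexity certificate needs non-negative weights. For degenerate problems, Lu and Yang [12] and Díaz, Izquierdo Lehmann, Lu and Yang [5] bound the time at which the non-degenerate coordinates are identified. To our knowledge, these results leave open whether the degenerate coordinates of a linear program keep switching. We show that they do not.

### 1.1 Contributions and paper organization

1. Section 2 collects the known facts that we use.
2. Section 3 defines safe stopping rules and identifies the earliest one.
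3. Section 4 proves that PDHG identifies the active face of every polyhedral problem in finite time, degenerate or not.
4. Section 5 shows that $N+1$ further iterations prove the exact optimal value. Here $N$ is the least degree of a multiple, with non-negative coefficients, of an explicit polynomial. This count is sharp.
5. Section 6 proves the converse for semialgebraic objectives and states the resulting equivalence, Theorem 5.
6. Section 7 works through a basis pursuit example. Two technical lemmas are proved in the appendices.

### 1.2 Notations

The spaces $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^m$ are Euclidean, and $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. We write $\Gamma_0(\mathcal X)$ for the proper, lower semi-continuous convex functions and $f^\star$ for the optimal value of $(\mathcal P)$. A function is *polyhedral*, or *semialgebraic*, if its epigraph is. The unit simplex of $\mathbb R^k$ is $\Delta_k$. For a closed convex cone $C$, the polar cone is $C^\circ$, the lineality space is $C\cap(-C)$, and the normal cone at $e\in C$ is $\mathcal N_C(e)=C^\circ\cap e^\perp$.

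## 2 Background

Step sizes $\tau,\sigma>0$ are *admissible* if $\tau\sigma\|A\|^2<1$. A *run* of PDHG is a sequence generated from any $z_0$, with admissible step sizes, by

$$y_{k+1}=y_k+\sigma(Ax_k-b),\qquad x_{k+1}=\mathrm{Prox}_{\tau f}\big(x_k-\tau A^T(2y_{k+1}-y_k)\big). \tag{1}$$

In both versions of PDHG considered in [18], the proximal outputs and the multipliers satisfy (1) after the first iteration, up to a shift of indices. The second equation is equivalent to

$$g_{k+1}:=\frac{x_k-x_{k+1}}{\tau}-A^T(2y_{k+1}-y_k)\in\partial f(x_{k+1}). \tag{2}$$

**Proposition 1 ([3, 8]).** *Every run converges to a saddle point. Moreover,*

$$M(z_k-z_{k+1})=\begin{pmatrix}g_{k+1}+A^Ty_{k+1}\\ b-Ax_{k+1}\end{pmatrix},\qquad M:=\begin{pmatrix}\tau^{-1}\mathrm{Id}&A^T\\ A&\sigma^{-1}\mathrm{Id}\end{pmatrix}\succ0. \tag{3}$$

**Proposition 2 (Polyhedral functions).** *Let $f\in\Gamma_0(\mathcal X)$ be polyhedral and $g^\star\in\partial f(x^\star)$.*

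1. *If $g\in\partial f(x)$ and $(x,g)$ is close enough to $(x^\star,g^\star)$, then $g\in\partial f(x^\star)$ and $g^\star\in\partial f(x)$.*
2. *For small $\xi$, we have $f(x^\star+\xi)=f(x^\star)+\sup_{g\in\partial f(x^\star)}\langle g,\xi\rangle$.*

Both facts are standard. The affine pieces and constraints that are active near $x^\star$ are also active at $x^\star$, and the same holds at $g^\star$ for the conjugate of $f$, which is polyhedral.

**Proposition 3 (Proximal operators).** *Let $f\in\Gamma_0(\mathcal X)$.*

1. *$\mathrm{Prox}_f$ is nonexpansive and is the gradient of a convex function [16].*
2. *$\mathrm{Prox}_f$ is piecewise affine if and only if $f$ is piecewise linear-quadratic [16, Proposition 12.30].*
3. *If $f$ is semialgebraic, then $\mathrm{Prox}_f$ is semialgebraic. It is therefore $C^2$ on a dense open set with finitely many connected components [1].*

**Proposition 4 (Obrechkoff's inequality, see [6]).** *Let $0<\alpha<\pi/2$. A non-zero polynomial of degree $N$ with non-negative coefficients has at most $2\alpha N/\pi$ zeros in $\{t\ne0:|\arg t|\le\alpha\}$.*

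## 3 Optimality measures

**Definition 1 ($\varepsilon$-solution [18]).** A point $x$ is an $\varepsilon$-solution if $|f(x)-f^\star|\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$.

**Definition 2 (Safe rule).** The *record* of a run at time $k\ge1$ consists of $A,b,\tau,\sigma$, the iterates $z_0,\dots,z_k$ and the values $f(x_1),\dots,f(x_k)$. A *stopping rule* decides from $\varepsilon$ and the record whether to return $x_k$. It is *safe* if every point it returns is an $\varepsilon$-solution, on every problem that has a saddle point.

A safe rule is given no regularity constant and no bound on the solutions. It is not even told whether $f$ is polyhedral. By (2), it does know the subgradients $g_1,\dots,g_k$.

**Definition 3 (Bundle gap).** Let $m_k(x)=\max_{1\le j\le k}\{f(x_j)+\langle g_j,x-x_j\rangle\}$, and set

$$\underline f_k=\inf_{Ax=b}m_k(x),\qquad \overline f_k=\inf\Big\{\sum_{j=1}^k\lambda_jf(x_j):\ \lambda\in\Delta_k,\ \sum_{j=1}^k\lambda_jAx_j=b\Big\},$$

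with $\inf\emptyset=+\infty$. The *bundle gap* is

$$\mathcal B_k=\max\{f(x_k)-\underline f_k,\ \overline f_k-f(x_k)\}.$$

These are the bounds of [9] and [4]. The usual convex interpolation argument (see [17]) shows that the record supports no better ones.

**Proposition 5.** *We have $\underline f_k\le f^\star\le\overline f_k$. The rule that stops as soon as*

$$\mathcal B_k\le\varepsilon\quad\text{and}\quad\|Ax_k-b\|\le\varepsilon \tag{4}$$

*is safe, and no safe rule stops earlier on any run.*

*Proof.* The bounds follow from $m_k\le f$ and Jensen's inequality. They imply that (4) is safe.

For large $R$, define

$$f_R^-(x)=\max\{m_k(x),-R\},\qquad f_R^+(x)=\min_{\lambda\in\Delta_k}\Big\{\sum_j\lambda_jf(x_j)+R\Big\|x-\sum_j\lambda_jx_j\Big\|_1\Big\}.$$

If $R\ge\|g_j\|_\infty$ and $R\ge-f(x_j)$ for all $j\le k$, both functions majorize $m_k$ and take the value $f(x_j)$ at $x_j$. Hence $g_j\in\partial f_R^\pm(x_j)$, and by (2) both produce the same record as $f$ up to time $k$.

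These functions are finite, polyhedral and bounded below, so the associated problems have saddle points. The optimal value for $f_R^-$ is $\max\{\underline f_k,-R\}$, which tends to $\underline f_k$. The optimal value for $f_R^+$ tends to $\overline f_k$, by compactness of $\Delta_k$. A safe rule that stops at time $k$ must be correct for all these functions, which forces (4). ∎

The question is therefore whether $\mathcal B_k$ tends to zero. Convergence of the run does not even make it finite.

## 4 Identification without non-degeneracy

The following lemma is the core of the paper. It says that an orbit can converge to the apex of a cone only from within the lineality space. The cone need not be polyhedral.

**Lemma 1.** *Let $C\subseteq\mathcal Z$ be a closed convex cone, $S$ a skew-symmetric matrix and $M$ a symmetric positive definite matrix. Suppose that $e_k\to0$ and*

$$M(e_k-e_{k+1})\in Se_{k+1}+\mathcal N_C(e_{k+1})\qquad(k\ge0).$$

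*Then $e_k\in C\cap(-C)$ for all $k\ge1$.*

*Proof.* In this proof, norms, angles and orthogonality refer to $\langle u,v\rangle_M=\langle Mu,v\rangle$. The operator $T=M^{-1}(S+\mathcal N_C)$ is maximal monotone for this inner product, and its graph is a cone. Its resolvent $J=(\mathrm{Id}+T)^{-1}$ is thus continuous and positively homogeneous, and $e_{k+1}=Je_k$.

*Step 1: we remove the linear part of the dynamics.* Consider the convex cone

$$\Sigma=\{(e,d):\ e\in C,\ Md-Se\in C^\circ\}$$

and its lineality space $\Lambda$. Since $S$ is skew-symmetric,

$$\operatorname{gph}T=\{(e,d)\in\Sigma:\ \langle d,e\rangle_M=0\}. \tag{5}$$

For $(e,d)\in\Sigma$ and $(e',d')\in\Lambda$, we have $\pm e'\in C$ and $\pm(Md'-Se')\in C^\circ$. Therefore

$$\langle d,e'\rangle_M+\langle d',e\rangle_M=\langle Md-Se,e'\rangle+\langle Md'-Se',e\rangle=0. \tag{6}$$

By (5) and (6), $\operatorname{gph}T+\Lambda=\operatorname{gph}T$.

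Call a subspace $E$ *free* if for every $e\in E$ there is $d\in E$ with $(e,d)\in\Lambda$. A sum of free subspaces is free, so there is a largest one, which we denote by $E$. It is contained in $C\cap(-C)$.

If $d\in E$ and $(0,d)\in\Lambda$, then (6), applied with a pair $(d,d')\in\Lambda$, gives $d=0$. So the vector $d$ associated with $e\in E$ is unique, and $d=\Omega e$ for a linear map $\Omega\colon E\to E$. This map is skew-adjoint by (6).

Let $P$ be the orthogonal projection onto $E$. For $(e,d)\in\operatorname{gph}T$ and $e'\in E$, (6) gives

$$\langle d,e'\rangle_M=-\langle\Omega e',Pe\rangle_M=\langle\Omega Pe,e'\rangle_M.$$

Thus $Pd=\Omega Pe$. Hence $(Pe,Pd)\in\Lambda$ and $(e-Pe,d-Pd)\in\operatorname{gph}T$. It follows that $h_k=e_k-Pe_k$ is an orbit of $J$ which is orthogonal to $E$ and tends to $0$.

It suffices to prove that $h_1=0$. Suppose that $h_1\ne0$.

*Step 2: the turning angle is non-increasing.* Put $d_k=h_k-h_{k+1}\in T(h_{k+1})$. By (5) and monotonicity,

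$$\langle d_k,h_{k+1}\rangle_M=0\quad(k\ge0),\qquad \|d_k\|^2\le\langle d_{k-1},d_k\rangle_M\quad(k\ge1). \tag{7}$$

If $h_{k+1}=0$ for some $k\ge1$, then $d_k=h_k$ is orthogonal to $d_{k-1}$, and (7) gives $h_k=0$. So no $h_k$ vanishes. No $d_k$ vanishes either, since the orbit would then stay at a non-zero point.

The angle $\varphi_k$ between $h_k$ and $h_{k+1}$ therefore lies in $(0,\pi/2)$, and

$$\|h_{k+1}\|=\|h_k\|\cos\varphi_k,\qquad \|d_k\|=\|h_k\|\sin\varphi_k,\qquad \|d_{k-1}\|=\|h_k\|\tan\varphi_{k-1}.$$

The component $d_k^\perp$ of $d_k$ orthogonal to $h_k$ has norm $\|d_k\|\cos\varphi_k$. Since $d_{k-1}$ is orthogonal to $h_k$, (7) yields

$$\|d_k\|^2\le\langle d_{k-1},d_k^\perp\rangle_M\le\|d_{k-1}\|\,\|d_k\|\cos\varphi_k. \tag{8}$$

This says that $\tan\varphi_k\le\tan\varphi_{k-1}$. So $\varphi_k$ converges to some $\varphi\in[0,\pi/2)$.

*Step 3: the limit angle is positive.* Let $w_0$ be a cluster point of $h_k/\|h_k\|$, and let $w_j=J^jw_0$. By continuity and homogeneity, every $w_j$ is orthogonal to $E$, has norm $\cos^j\varphi$, and makes the angle $\varphi$ with $w_{j+1}$.

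If $\varphi=0$, then $Jw_0=w_0$, that is, $0\in T(w_0)$. Monotonicity and (7) give $\langle d_k,w_0\rangle_M\le0$. The sequence $\langle h_k,w_0\rangle_M$ is then non-decreasing with limit $0$, so it is never positive. This contradicts the choice of $w_0$. Hence $\varphi>0$.

*Step 4: the limit orbit spans a free plane.* The orbit $(w_j)$ has constant angle, so for this orbit both inequalities in (8) are equalities. By the equality case of the Cauchy–Schwarz inequality, the component of $w_j-w_{j+1}$ orthogonal to $w_j$ is a positive multiple of $w_{j-1}-w_j$. Thus $w_{j+1}$ lies in the plane spanned by $w_{j-1}$ and $w_j$, and the line $\mathbb Rw_j$ separates it from $w_{j-1}$.

Consequently the whole orbit lies in one plane $\Pi$, and $w_{j+1}=Lw_j$, where $L$ is $\cos\varphi$ times a rotation of $\Pi$ by the angle $\varphi$. For $j\ge1$, the pair $(w_j,(L^{-1}-\mathrm{Id})w_j)$ belongs to $\Sigma$. Since $0<\varphi<\pi/2$, the vectors $w_j$, $j\ge1$, positively span $\Pi$. The convex cone $\Sigma$ therefore contains the whole graph of $L^{-1}-\mathrm{Id}$ over $\Pi$.

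This graph is a subspace, so it lies in $\Lambda$. Hence $\Pi$ is free, and $\Pi\subseteq E$. But $\Pi$ is orthogonal to $E$, a contradiction. ∎

We now apply the lemma to PDHG. For a saddle point $z^\star=(x^\star,y^\star)$, set

$$g^\star=-A^Ty^\star,\qquad K=\overline{\operatorname{cone}}\,\{x-x^\star:\ g^\star\in\partial f(x)\},\qquad U=K\cap(-K).$$

For basis pursuit and for linear programs in standard form, $U$ consists of the vectors whose support is contained in that of $x^\star$. We shall use the condition

$$g_k\in\partial f(x^\star)\quad\text{and}\quad g^\star\in\partial f(x_k). \tag{9}$$

**Definition 4.** An integer $k_0\ge0$ is an *identification time* of a run with limit $z^\star$ if $x_k-x^\star\in U$ for all $k\ge k_0$, and (9) holds for all $k>k_0$.

**Theorem 1.** *Let $f\in\Gamma_0(\mathcal X)$, and consider a run with limit $z^\star$. If (9) holds for all $k\ge k_0$, where $k_0\ge1$, then $k_0$ is an identification time. In particular, if $f$ is polyhedral, every run has an identification time.*

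*Proof.* Let $k\ge k_0$. Any $x$ with $g^\star\in\partial f(x)$ satisfies

$$f(x^\star)+\langle g^\star,x-x^\star\rangle=f(x)\ge f(x^\star)+\langle g_k,x-x^\star\rangle.$$

Equality holds for $x=x_k$, because $g_k$ is a subgradient at both $x^\star$ and $x_k$. Hence

$$x_k-x^\star\in K,\qquad g_k-g^\star\in\mathcal N_K(x_k-x^\star)\subseteq U^\perp. \tag{10}$$

By (3), the sequence $e_j=z_{k_0-1+j}-z^\star$ satisfies the hypothesis of Lemma 1 with $C=K\times\mathcal Y$ and $S(\xi,\omega)=(A^T\omega,-A\xi)$. So $x_k-x^\star\in U$ for $k\ge k_0$.

Finally, $(x_k,g_k)\to(x^\star,g^\star)$ by (2). If $f$ is polyhedral, Proposition 2 gives (9) for all large $k$. ∎

*Remark 1.* For a linear program, (9) only concerns the coordinates where $x_i^\star>0$ or where the optimal reduced cost is positive. These are the coordinates whose identification time is estimated in [12]. Theorem 1 says that, from the moment they are identified for good, the remaining coordinates of $x_k$ are exactly zero. This is false for quadratic programs: with $A=0$, $b=0$ and $f(x)=x^2/2$ on $\mathbb R_+$, a run started at $x_0>0$ never reaches $0$.

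## 5 Optimality gap bounds

### 5.1 The length of a certificate

Let $A_U$ be the composition of $A$ with the Euclidean projection onto $U$, and let $s_1<\dots<s_r$ be its distinct non-zero singular values. Define $\theta_i\in(0,\pi/2)$ and a polynomial $\chi$ by

$$\sin\theta_i=\sqrt{\tau\sigma}\,s_i,\qquad \chi(t)=\prod_{i=1}^r\big((t-1)^2+\tau\sigma s_i^2(2t-1)\big).$$

The zeros of $\chi$ are $\mu_i=\cos\theta_i\,e^{\mathrm i\theta_i}$ and their conjugates, and they are simple. They are the eigenvalues that describe the spirals in the non-degenerate case [10, 11].

**Definition 5.** We denote by $N$ the least degree of a non-zero polynomial that has non-negative coefficients and is divisible by $\chi$.

The existence of such multiples goes back to Poincaré [14]. If $r=0$, then $N=0$.

**Lemma 2.** *If $r\ge1$, then*

$$\max_{1\le i\le r}\frac{\pi i}{\theta_i}\ \le\ N\ \le\ \sum_{i=1}^r\Big\lceil\frac{\pi}{\theta_i}\Big\rceil\ \le\ \frac32(1+\ln r)\max_{1\le i\le r}\frac{\pi i}{\theta_i}.$$

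*Proof.* A multiple of $\chi$ has at least $2i$ zeros in the sector $|\arg t|\le\theta_i$, so Proposition 4 gives the first inequality.

For the second, let $\theta=\theta_i$, $\rho=\cos\theta$ and $q=\lceil\pi/\theta\rceil$. The polynomial

$$\rho^q\sin\theta-\rho\sin(q\theta)\,t^{q-1}+\sin((q-1)\theta)\,t^q$$

vanishes at $\rho e^{\pm\mathrm i\theta}$. Its coefficients are non-negative, because $0<(q-1)\theta<\pi\le q\theta<2\pi$. The product of these $r$ polynomials is a multiple of $\chi$.

The last inequality follows from $\lceil a\rceil\le3a/2$ for $a\ge2$ and $\sum_{i\le r}1/i\le1+\ln r$. ∎

### 5.2 Exact bounds

**Theorem 2.** *Let $f$ be polyhedral, and consider a run with limit $z^\star$ and identification time $k_0$. There are weights $\lambda_0,\dots,\lambda_N\ge0$ with sum $1$ such that*

$$z^\star=\sum_{j=0}^N\lambda_jz_{k+j}\qquad\text{for all }k\ge k_0. \tag{11}$$

*Moreover, for all $k\ge k_0+N+1$,*

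$$\underline f_k=\overline f_k=f^\star,\qquad\text{and hence}\qquad\mathcal B_k=|f(x_k)-f^\star|.$$

*In particular, the safe rule (4) stops for every $\varepsilon>0$.*

*Proof.* Write $z_k-z^\star=(\xi_k,\omega_k)$. For $k\ge k_0$ we have $\xi_k\in U$, and $g_{k+1}-g^\star\in U^\perp$ as in (10). Projecting (2) onto $U$ gives

$$\omega_{k+1}=\omega_k+\sigma A_U\xi_k,\qquad \xi_{k+1}=\xi_k-\tau A_U^T(2\omega_{k+1}-\omega_k). \tag{12}$$

Taking differences, we obtain

$$\begin{aligned}\xi_{k+2}-2\xi_{k+1}+\xi_k+\tau\sigma A_U^TA_U(2\xi_{k+1}-\xi_k)&=0,\\ \omega_{k+2}-2\omega_{k+1}+\omega_k+\tau\sigma A_UA_U^T(2\omega_{k+1}-\omega_k)&=0.\end{aligned}$$

Diagonalize $A_U^TA_U$ and $A_UA_U^T$. The components in their kernels are affine in $k$ and tend to zero, so they vanish. Every other component satisfies a linear recurrence whose characteristic polynomial divides $\chi$.

Let $\sum_j\lambda_jt^j$ be a polynomial of degree $N$ as in Definition 5, normalized so that $\sum_j\lambda_j=1$. Then $\sum_j\lambda_j(\xi_{k+j},\omega_{k+j})=0$, which is (11). By (2), we also have $\sum_j\lambda_jg_{k+j}=g^\star$ for $k>k_0$.

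Now take $k=k_0+1$. By (9), $f(x_{k+j})=f^\star+\langle g^\star,x_{k+j}-x^\star\rangle$. Hence

$$\sum_j\lambda_jAx_{k+j}=b,\qquad\sum_j\lambda_jf(x_{k+j})=f^\star,$$

and so $\overline f_{k+N}\le f^\star$.

Since $g_{k+j}$ is a subgradient at both $x_{k+j}$ and $x^\star$,

$$f(x_{k+j})+\langle g_{k+j},x-x_{k+j}\rangle=f^\star+\langle g_{k+j},x-x^\star\rangle.$$

Averaging with the weights $\lambda_j$ gives

$$m_{k+N}(x)\ge f^\star+\langle g^\star,x-x^\star\rangle=f^\star-\langle y^\star,Ax-b\rangle,$$

and so $\underline f_{k+N}\ge f^\star$. Both bounds can only improve with time, and Proposition 5 gives the equalities.

Finally, $f(x_k)\to f^\star$ by (9), and $Ax_k\to b$. Thus (4) eventually holds. ∎

*Remark 2.* From iteration $k_0+N+1$ on, the test (4) coincides with the uncomputable test of Definition 1. This time does not depend on $\varepsilon$. Note also that $N\le r\lceil\pi/\theta_1\rceil$, while the slowest mode of (12) contracts by $\cos\theta_1$ per iteration. For small $\theta_1$, reducing that mode by a factor $\varepsilon$ takes about $2\theta_1^{-2}\ln(1/\varepsilon)$ iterations.

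The count $N+1$ cannot be improved at any strictly complementary saddle point.

**Theorem 3.** *Let $f$ be polyhedral, let $z^\star$ be a saddle point with $g^\star\in\operatorname{ri}\partial f(x^\star)$, and fix admissible step sizes. There are runs that start arbitrarily close to $z^\star$, converge to $z^\star$, have identification time $0$, and satisfy $\mathcal B_k=+\infty$ for $1\le k\le N$. No safe rule stops these runs before iteration $N+1$.*

*Proof.* Assume $r\ge1$, since otherwise the constant run will do. By Proposition 2 and the assumption on $g^\star$, we have $K=U=(\partial f(x^\star)-g^\star)^\perp$. For small $\xi\in U$ and small $v\in U^\perp$, it follows that $g^\star+v\in\partial f(x^\star)$ and $f(x^\star+\xi)=f(x^\star)+\langle g^\star+v,\xi\rangle$. Hence

$$g^\star+v\in\partial f(x^\star+\xi). \tag{13}$$

By minimality of $N$, the origin is not in the convex hull of the vectors $(\mu_1^j,\dots,\mu_r^j)\in\mathbb C^r$, $0\le j<N$. Strict separation gives $c_1,\dots,c_r\in\mathbb C$ such that

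$$\sum_i\operatorname{Re}(c_i\mu_i^j)>0\qquad(0\le j<N). \tag{14}$$

Choose unit singular vectors $u_i\in U$ and $a_i\in\mathcal Y$ with $A_Uu_i=s_ia_i$ and $A_U^Ta_i=s_iu_i$. For $\delta>0$ and $k\ge0$, set

$$\xi_k=\delta\sum_i\frac{\operatorname{Re}(c_i\mu_i^{k-1})}{s_i}\,u_i,\qquad \omega_k=\delta\sigma\sum_i\operatorname{Re}\Big(\frac{c_i\mu_i^{k-1}}{\mu_i-1}\Big)a_i.$$

These sequences tend to zero. They satisfy (12), because $(\mu_i-1)^2+\tau\sigma s_i^2(2\mu_i-1)=0$.

Put $z_k=z^\star+(\xi_k,\omega_k)$, and define $g_k$ by the formula in (2). By (12), $g_k-g^\star\in U^\perp$. Both $\xi_k$ and $g_k-g^\star$ are $O(\delta)$ uniformly in $k$. For small $\delta$, (13) shows that $(z_k)$ is a run with identification time $0$.

The $a_i$ are orthonormal, so (14) gives $\langle\sum_ia_i,Ax_k-b\rangle>0$ for $1\le k\le N$. No convex combination of $x_1,\dots,x_N$ is feasible, so $\overline f_N=+\infty$. Proposition 5 concludes the proof. ∎

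## 6 Non-polyhedral objectives

The certificate of Theorem 2 exists because the run goes around its limit. Curvature allows a run to approach from one side only.

**Counter-example 1.** Let $f(x)=\frac12\|x\|^2$ and $b\in\operatorname{Ran}A$. Take any admissible step sizes and any start for which the projection $\xi$ of $x_0$ onto $\ker A$ is non-zero. Then $g_k=x_k$ and

$$\langle\xi,g_k\rangle=(1+\tau)^{-k}\|\xi\|^2>0.$$

So $m_k$ tends to $-\infty$ along the feasible half-line $x^\star-\mathbb R_+\xi$, and no safe rule ever stops.

Evaluating the smoothed duality gap does not help. At $z_k$, with smoothing parameter $\beta_x>0$, it queries $f$ at $p=(\beta_xx_k-A^Ty_k)/(1+\beta_x)$. We again have $\langle\xi,\nabla f(p)\rangle>0$, so adding these points to the record leaves $\underline f_k=-\infty$.

The same obstruction occurs for every non-polyhedral semialgebraic objective. We use two lemmas, proved in Appendices A and B.

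**Lemma 3.** *If $f\in\Gamma_0(\mathcal X)$ is semialgebraic and not polyhedral, then $\mathrm{Prox}_f$ is $C^2$ near some point at which its Jacobian has an eigenvalue in $(0,1)$.*

**Lemma 4.** *Let $\Phi$ be $C^2$ near a fixed point $z^\star$, and suppose that $\Phi'(z^\star)\zeta=\rho\zeta$ with $\zeta\ne0$ and $0<\rho<1$. For all small $\delta>0$, $\Phi$ has an orbit with $z_k=z^\star+\delta\rho^k\zeta+O(\delta^2\rho^k)$, uniformly in $k\ge0$.*

**Theorem 4.** *Let $f\in\Gamma_0(\mathcal X)$ be semialgebraic and not polyhedral. There exist $c,x^\star\in\mathcal X$ and $\tau_0>0$ with the following property. For every matrix $A$ and all admissible step sizes with $\tau\ge\tau_0$, the problem*

$$\min_x\ f(x)+\langle c,x\rangle\quad\text{subject to}\quad Ax=Ax^\star$$

*has a run that converges linearly to a saddle point and satisfies $\mathcal B_k=+\infty$ for all $k$. The limit of this run is not a convex combination of finitely many iterates.*

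*Proof.* Let $w$ be the point given by Lemma 3. Let $D_1$ be the Jacobian of $\mathrm{Prox}_f$ at $w$, and write its eigenvalue in $(0,1)$ as $1/(1+h)$, with $h>0$. Set

$$x^\star=\mathrm{Prox}_f(w),\qquad c=x^\star-w,\qquad\tau_0=1/h,\qquad f_c=f+\langle c,\cdot\rangle,\qquad b=Ax^\star.$$

Then $0\in\partial f_c(x^\star)$, so $z^\star=(x^\star,0)$ is a saddle point.

*Linearization.* Define $\Psi(v)=\mathrm{Prox}_f(v)+\tau(v-\mathrm{Prox}_f(v)+c)$. Then $\mathrm{Prox}_{\tau f_c}\circ\Psi=\mathrm{Prox}_f$ and $\Psi(w)=x^\star$. The matrix $\Psi'(w)=D_1+\tau(\mathrm{Id}-D_1)$ is positive definite. By the inverse function theorem, $\mathrm{Prox}_{\tau f_c}$ is $C^2$ near $x^\star$, with Jacobian

$$D=D_1\big(D_1+\tau(\mathrm{Id}-D_1)\big)^{-1}.$$

This matrix is symmetric and positive semidefinite, and it has the eigenvalue $\mu=1/(1+\tau h)\in(0,\tfrac12]$.

The map $\Phi\colon z_k\mapsto z_{k+1}$ is therefore $C^2$ near $z^\star$. By (1), for $t\ne1$, a non-zero vector $(\xi,\omega)$ is an eigenvector of $\Phi'(z^\star)$ with eigenvalue $t$ exactly when

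$$\omega=\frac{\sigma A\xi}{t-1},\qquad D\big(\mathrm{Id}+\kappa(t)A^TA\big)\xi=t\xi,\qquad\text{where }\kappa(t)=\tau\sigma\,\frac{2t-1}{1-t}. \tag{15}$$

*A real eigenvalue.* Suppose that $\mu$ is the $j$-th largest eigenvalue of $D$. Let $\ell(t)$ be the $j$-th largest eigenvalue of

$$W(t)=D^{1/2}\big(\mathrm{Id}+\kappa(t)A^TA\big)D^{1/2}.$$

The function $\ell$ is continuous on $[0,\frac12]$. Since $W(\frac12)=D$ and $W(0)\succeq(1-\tau\sigma\|A\|^2)D$, we have

$$\ell(\tfrac12)=\mu\le\tfrac12,\qquad\ell(0)\ge(1-\tau\sigma\|A\|^2)\mu>0.$$

So $\ell(\rho)=\rho$ for some $\rho\in(0,\frac12]$. If $\xi'$ is a corresponding eigenvector of $W(\rho)$, then $\xi=D^{1/2}\xi'$ is non-zero and solves (15) with $t=\rho$. Let $\zeta=(\xi,\omega)$ be the resulting eigenvector of $\Phi'(z^\star)$.

*The run.* Take the orbit of Lemma 4 with $\delta$ small. It converges linearly to $z^\star$. Since $\langle\zeta,z_k-z^\star\rangle>0$ for all $k$, the limit is not in the convex hull of the iterates. There are two cases.

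- If $A\xi\ne0$, then $\langle A\xi,Ax_k-b\rangle=\delta\rho^k(\|A\xi\|^2+O(\delta))>0$ for all $k$. Hence $\overline f_k=+\infty$.
- If $A\xi=0$, then (2) gives $\tau\langle\xi,g_k\rangle=\delta\rho^{k-1}((1-\rho)\|\xi\|^2+O(\delta))>0$ for all $k\ge1$. Hence $\underline f_k=-\infty$, as in Counter-example 1.

In both cases $\mathcal B_k=+\infty$. ∎

We can now answer the question of the introduction.

**Theorem 5.** *Fix a semialgebraic $f\in\Gamma_0(\mathcal X)$ and any matrix $A$. Consider all runs of PDHG on all problems $\min\{f(x)+\langle c,x\rangle:Ax=b\}$ that have a saddle point. The following are equivalent.*

1. *The function $f$ is polyhedral.*
2. *For every run and every $\varepsilon>0$, some safe rule stops.*
3. *On every run, $\underline f_k=\overline f_k$ for some $k$.*
4. *The limit of every run is a convex combination of finitely many of its iterates.*

*Proof.* A linear tilt of a polyhedral function is polyhedral, so statement 1 implies the others by Theorems 1 and 2. If statement 1 fails, the run of Theorem 4 violates statements 3 and 4. It also violates statement 2, by Proposition 5. ∎

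*Remark 3.* The negative results concern rules that read the record. A rule that has a formula for the conjugate of $f$, or that queries $f$ at points of its own choice, has more information. The positive results are stated in exact arithmetic. Evaluating $\mathcal B_k$ requires two linear programs, and we do not claim that it is as cheap as the measures of [18].

## 7 A worked example: basis pursuit

Consider

$$\min_{x\in\mathbb R^2}\|x\|_1\quad\text{subject to}\quad (2\ \ 1)\,x=2,$$

with $\tau=\frac12$ and $\sigma=\frac14$. Here $x^\star=(1,0)$, $y^\star=-\frac12$, $g^\star=(1,\frac12)$ and $f^\star=1$.

We have $r=1$, $s_1=2$ and $\theta_1=\pi/4$, so Lemma 2 gives $N=4$. The polynomial $\chi(t)=t^2-t+\frac12$ divides $4t^4+1$. Starting from $x_0=0$ and $y_0=\frac18$, exact computation gives the following run, which has identification time $0$.

| $k$ | $x_k$ | $y_k$ | $g_k$ | $\underline f_k$ | $\overline f_k$ |
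|---|---|---|---|---|---|
| 1 | $(3/8,\,0)$ | $-3/8$ | $(1,\,7/8)$ | $-\infty$ | $+\infty$ |
| 2 | $(7/8,\,0)$ | $-11/16$ | $(1,\,1)$ | $-\infty$ | $+\infty$ |
| 3 | $(19/16,\,0)$ | $-3/4$ | $(1,\,13/16)$ | $-\infty$ | $1$ |
| 4 | $(5/4,\,0)$ | $-21/32$ | $(1,\,9/16)$ | $-\infty$ | $1$ |
| 5 | $(37/32,\,0)$ | $-17/32$ | $(1,\,13/32)$ | $1$ | $1$ |

As Theorem 2 predicts, $z^\star=(z_1+4z_5)/5$. The optimal value is proved at iteration $N+1=5$, when the feasibility error is still $5/16$.

## 8 Conclusion and perspectives

We have determined when the iterates of PDHG can replace a regularity constant in a stopping criterion.

- On a polyhedral problem, the optimality gap becomes exactly computable from the record after finitely many iterations. No non-degeneracy assumption is needed.
- After identification, $N+1$ iterations suffice. At every strictly complementary saddle point, that many are necessary in the worst case.
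- Among semialgebraic objectives, only the polyhedral ones can be stopped safely on every instance.

Several questions remain.

- Can the weights in Theorem 2 be maintained cheaply and reliably in floating-point arithmetic?
- How many additional proximal evaluations does a safe rule need for a curved objective?
- What replaces Theorem 5 for restarted or averaged variants of PDHG?

## Appendix A. Proof of Lemma 3

Let $O$ be the dense open set of Proposition 3, and write $\mathrm{Prox}_f=\nabla\psi$. On $O$, the matrix $D=\nabla^2\psi$ is symmetric with spectrum in $[0,1]$. Suppose that it never has an eigenvalue in $(0,1)$, so that $D^2=D$ on $O$. We show that $f$ is polyhedral.

We first use a classical argument to show that $D$ is locally constant. Every directional derivative $\dot D$ satisfies $\dot DD+D\dot D=\dot D$. Hence $\langle\dot Du,v\rangle=0$ when $u$ and $v$ both lie in $\ker D$, and also when they both lie in $\operatorname{Ran}D$. Among any three vectors taken from these two subspaces, two lie in the same one. The symmetric trilinear form $\nabla^3\psi$ therefore vanishes on $O$.

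So $\mathrm{Prox}_f$ is affine on each of the finitely many components of $O$, and its linear part there is a projection. By continuity, it agrees at every point of $\mathcal X$ with one of these affine maps. For each pair of distinct maps, choose a hyperplane containing the set where they agree. On each open cell of this arrangement, $\mathrm{Prox}_f$ equals a single map, by connectedness. Thus $\mathrm{Prox}_f$ is piecewise affine, and $f$ is piecewise linear-quadratic by Proposition 3.

Let $V$ be the direction space of the affine hull of $\operatorname{dom}f$, and let $P_V$ be the projection onto it. The pieces of $f$ of dimension $\dim V$ cover $\operatorname{dom}f$, because their union is closed and dense in it. On such a piece, let $H\succeq0$ be the Hessian of $f$ along $V$. Then $\mathrm{Prox}_f$ has Jacobian $(\mathrm{Id}_V+H)^{-1}P_V$ on a non-empty open set. This Jacobian is a projection, so $H=0$. Hence $f$ is convex and piecewise affine, that is, polyhedral. ∎

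## Appendix B. Proof of Lemma 4

This is the standard Lyapunov–Perron construction. Put $H=\Phi'(z^\star)$ and $Q(e)=\Phi(z^\star+e)-z^\star-He$. Then $Q(0)=0$ and, near $0$,

$$\|Q(e)-Q(e')\|\le C_0\max(\|e\|,\|e'\|)\,\|e-e'\|.$$

Choose $\nu\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue of $H$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus below and above $\nu$. The matrix $H$ is invertible on the range of $P_+$.

Consider the Banach space of sequences with norm $\|q\|_\nu=\sup_{k\ge0}\nu^{-k}\|q_k\|$. The operator

$$(\mathcal Rq)_k=\sum_{j<k}H^{k-1-j}P_-q_j-\sum_{j\ge k}H^{k-1-j}P_+q_j$$

is bounded on this space and satisfies $(\mathcal Rq)_{k+1}=H(\mathcal Rq)_k+q_k$.

On the ball $\|v\|_\nu\le\delta$, define

$$\mathcal F(v)=\mathcal R\Big(\big(Q(\delta\rho^k\zeta+v_k)\big)_{k\ge0}\Big).$$

The argument of $Q$ is $O(\delta\rho^k)$, and $\rho^2<\nu$. So $\|\mathcal F(v)\|_\nu=O(\delta^2)$, and $\mathcal F$ has Lipschitz constant $O(\delta)$. For small $\delta$, it is a contraction of the ball and has a fixed point $v$.

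The sequence $z_k=z^\star+\delta\rho^k\zeta+v_k$ then satisfies $z_{k+1}=\Phi(z_k)$, and $\|v_k\|=O(\delta^2\nu^k)=O(\delta^2\rho^k)$. ∎
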